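\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\Se}{\mathbf{S}_\varepsilon}
\newcommand{\BD}{\boldsymbol{\mathcal{B}}_{\mathcal{D}}}
\newcommand{\Aeps}{\boldsymbol{\mathcal{A}}_\varepsilon}
\newcommand{\bH}{\boldsymbol{\mathcal{H}}}
\newcommand{\HA}{\mathcal{H}_{\mathrm{A}}}
\newcommand{\HS}{\mathcal{H}_{\mathrm{S}}}
\newcommand{\HSn}{\widehat{\mathcal{H}}_{\mathrm{S}}}
\newcommand{\ol}{\overline}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{Preconditioned Iterative Methods for Diffusion Problems\\ with Closely Spaced High-Contrast Inclusions of Many Sizes}
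\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study the block-diagonal preconditioner of Gorb, Kramarenko and Kuznetsov for the saddle point form of a diffusion problem with highly conducting inclusions. Their eigenvalue estimate requires a quasi-uniform mesh and, around every inclusion, an empty neighborhood proportional to its size. We remove the first requirement and relax the second, for uniformly Lipschitz inclusions in two and three dimensions and shape-regular conforming meshes. Let every gap be at least $\eta$ times the diameter of the \emph{smaller} adjacent inclusion, so that small inclusions may surround large ones in several generations. With at most $J$ generations, the spectrum of the preconditioned matrix is bounded and lies at distance at least $c(\varepsilon_{\min}+(c\eta)^J)$ from zero, where $1+1/\varepsilon_{\min}$ is the contrast. For fixed $\eta$, the distance is bounded below independently of $J$ and of the contrast if the volumes of successive generations decay geometrically with ratio $c_0\eta^2$. Explicit configurations show that the exponents $J$ and $2$ are optimal. Finally, we add a resistor network term to the preconditioner. At the price of one network solve and separate Neumann solves in the inclusions per iteration, it gives uniform bounds with no condition on sizes or distances.
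\end{abstract}

\section{Introduction}

We are concerned with the iterative solution of finite element equations for the problem
\begin{equation}\label{E:pde}
-\nabla\cdot[\sigma(x)\nabla u]=f\quad\mbox{in }\Omega,\qquad u=0\quad\mbox{on }\Gamma=\partial\Omega,
\end{equation}
where $\Omega\subset\R^\nu$, $\nu\in\{2,3\}$. The coefficient $\sigma$ equals $1+1/\varepsilon_s$, with $0<\varepsilon_s\le1$, in the inclusion $\D^s$, $s\in\{1,\ldots,m\}$, and equals $1$ elsewhere. The diameter of $\D^s$ is denoted by $d_s$.

Following Kuznetsov \cite{kuz00,kuz09}, one can rewrite the discrete problem as a system with a saddle point matrix $\Aeps$ whose entries stay bounded as $\varepsilon_s\to0$. Gorb, Kramarenko and Kuznetsov \cite{gkk} proposed for it a preconditioner $\bH=\diag(\HA,\HS)$, see also \cite{gkurz}. Here $\HA$ is any good preconditioner for the Laplacian in $\Omega$, and $\HS$ is applied without solving any linear system. Let $a$ and $b$ be the smallest and the largest moduli of the eigenvalues of $\bH\Aeps$, so that the spectrum of $(\bH\Aeps)^2$ lies in $[a^2,b^2]$. Theorem~1 of \cite{gkk} bounds $1/a$ and $b$ independently of the contrast, the mesh size and $m$. It assumes that the mesh is quasi-uniform and that the inclusions have disjoint neighborhoods of widths proportional to their sizes. Thus every gap must be at least a fixed multiple of the size of the \emph{larger} of the two inclusions. The proof also uses a uniform bound for the extension from a single inclusion, which we secure throughout by assuming uniformly Lipschitz shapes.

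This hypothesis excludes dense packings, and also mixtures in which fine particles lie next to coarse ones. Our goal is to determine how the same preconditioner behaves for such media. Let $\eta\in(0,1]$ satisfy
\begin{equation}\label{E:eta}
\dist(\D^s,\D^t)\ge\eta\min\{d_s,d_t\}\quad(s\ne t),\qquad \dist(\D^s,\Gamma)\ge\eta d_s .
\end{equation}
Every configuration admits such an $\eta$. We call $\D^t$ a \emph{satellite} of $\D^s$ if $t\neq s$ and $\dist(\D^s,\D^t)<\eta d_s$. A satellite may have satellites of its own, and so on. The setting of \cite{gkk} is that of a fixed $\eta$ and no satellites. On every shape-regular conforming mesh we prove that $b\le C$ and that the following holds.
\begin{itemize}
\item If there are at most $J$ generations of inclusions, then $a\ge c(\varepsilon_{\min}+(c\eta)^J)$.
\item If the satellites of the $k$-th generation of each $\D^s$ have total volume at most $M(c_0\eta^2)^k|\D^s|$, then $a\ge c_\eta/M$, \emph{whatever the number of generations}. Here $c_0>0$ depends only on the shapes. In particular, it suffices that the satellites of each inclusion have at most $c_0\eta^2$ times its volume.
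\end{itemize}
This is Theorem~\ref{T:main}. By Theorem~\ref{T:sharp}, the first estimate is attained up to a factor $C^J$, and the second becomes false if $c_0$ is replaced by $24$. So $\eta^2$ is the exact order of the critical volume ratio, and $\bH$ is not robust for all configurations. Theorem~\ref{T:net} shows that adding an explicit network term to $\HS$ makes it robust for all sizes and positions of the inclusions, at a higher cost per iteration.

The quantity $a$ is governed by an extension problem that is familiar in homogenization \cite{jko}. Uniform bounds on the related Neumann--Poincar\'e spectrum for periodic arrays are proved in \cite{bdt}, and close stiff inclusions are treated by network approximation in \cite{bk,gvgl}. Separation relative to the smaller set, combined with a smallness condition on volumes, appears in the work of Mackay, Tyson and Wildrick \cite{mtw} and of Eriksson-Bique and Gong \cite{ebg} on Poincar\'e inequalities in carpets. These are the closest precedents known to us for our volume condition. The main new point here is an extension estimate with the optimal ratio $\eta^2$ and its consequence for $\bH\Aeps$.

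Other methods also handle narrow gaps. Scheichl, Vassilevski and Zikatanov \cite{svz} use coarse meshes refined near the gaps. Liang, Ma, Wu and Xu \cite{lmwx} prove the bound $C(1+\log(H/h))^2$ for a Dirichlet--Neumann method with two-valued coefficients on planar quasi-uniform meshes; their coarse functions solve Neumann problems whose data are local averaging functionals. Our network term combines these two features in the setting of $\Aeps$. General graph Laplacian solvers \cite{bhv,lps} apply to \eqref{E:pde} as well, and we do not claim to improve their complexity. Unlike these methods, $\bH$ uses neither the values $\varepsilon_s$ nor a coarse problem adapted to the inclusions, which is why its range of validity is of interest.

Section~\ref{S:form} contains the assumptions and the saddle point problem, and Section~\ref{S:methods} describes the preconditioners. The eigenvalue estimates are derived in Section~\ref{S:eig} and collected in two theorems at its end. Their sharpness is shown in Section~\ref{S:ex}, and Section~\ref{S:concl} gives conclusions.

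\section{Problem Formulation}\label{S:form}

\subsection{Assumptions on the inclusions}

Let $\Omega$ be a bounded Lipschitz polygon or polyhedron. The inclusions are open polygons or polyhedra whose closures are pairwise disjoint and lie in $\Omega$. Their union is $\D$, and they are numbered so that $d_1\ge\ldots\ge d_m$. We assume that they are \emph{uniformly Lipschitz}: each $\D^s$ is the image of a domain from a fixed finite list of bounded Lipschitz domains under a bijection $\Phi_s$ of $\R^\nu$ with
\[
L_0^{-1}d_s|\xi-\xi'|\le|\Phi_s(\xi)-\Phi_s(\xi')|\le L_0d_s|\xi-\xi'|,
\]
where $L_0\ge 1$ is fixed. Examples are similar copies of finitely many shapes, and convex inclusions with a bounded ratio of diameter to inradius.

We write $\varrho_s(x)=\dist(x,\D^s)$, $\langle F\rangle_Y$ for the mean of $F$ over a set $Y$, and $\norm{\cdot}_Y$ for the norm of $L^2(Y)$, omitting $Y=\R^\nu$. Functions in $H^1_0(\Omega)$ are extended by zero. The shapes enter only through three properties.
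\begin{itemize}
\item[(P1)] $|\D^s\cap B(x,r)|\ge cr^\nu$ for $x\in\ol{\D^s}$ and $r\le d_s$. Any two points of $\ol{\D^s}$ are joined in $\ol{\D^s}$ by a path of length at most $Cd_s$.
\item[(P2)] For $q\in H^1(\D^s)$ and $\tau\in(0,1]$ there is $W\in H^1(\R^\nu)$ such that $W-q$ is constant in $\D^s$, $W=0$ where $\varrho_s\ge\tau d_s$, and $\norm{\nabla W}^2\le C\tau^{-1}\norm{\nabla q}^2_{\D^s}$. We call $W$ a \emph{$\tau$-extension} of $q$.
\item[(P3)] There is a Borel map $\pi_s:\{0<\varrho_s<3d_s\}\to\D^s$ with $|\pi_s(x)-x|\le C\varrho_s(x)$ and $\int F\circ\pi_s\,dx\le C\int_{\D^s}F\,dx$ for all Borel $F\ge0$.
\end{itemize}
The maps $\Phi_s$ change only the constants in these properties, and for a fixed Lipschitz domain $\omega$ they are standard. For (P2), subtract the mean, extend to $\tilde q\in H^1(\R^\nu)$ \cite[Ch.~VI]{stein}, and multiply by $(1-\dist(\cdot,\omega)/\tau)_+$. The bound follows from the Poincar\'e inequality and the trace estimate $\int_{\dist(\xi,\partial\omega)<\tau}\tilde q^2\,d\xi\le C\tau\norm{\tilde q}^2_{H^1}$. For (P3), split a thin outer layer of $\omega$ into finitely many pieces near which $\partial\omega$ is a graph, and reflect each piece vertically in that graph. The remaining bounded set is mapped into $\omega$ by a similarity.

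Fix $\eta$ as in \eqref{E:eta}. A satellite of $\D^s$ has diameter strictly less than $d_s$. A \emph{chain} is a sequence of inclusions in which each member after the first is a satellite of the preceding one. The \emph{depth} of the configuration, or its number of generations, is the largest number of members in a chain. Let $\mathcal S_k(s)$ be the set of those $t$ for which some chain with $k+1$ members starts at $\D^s$ and ends at $\D^t$, and put
\[
\vol_k(s)=\sum_{t\in\mathcal S_k(s)}|\D^t|,\qquad k=0,1,\ldots
\]
In particular, $\vol_0(s)=|\D^s|$. We also use the neighborhoods $U_s=\{\varrho_s<\eta d_s/2\}$. Their closures lie in $\Omega$, $|U_s|\le C|\D^s|$ by (P1), and for $s<t$ we have
\begin{equation}\label{E:U}
\varrho_s\ge\eta d_t/2\ \mbox{ in }U_t,\qquad\qquad U_s\cap U_t\ne\emptyset\ \Longrightarrow\ t\in\mathcal S_1(s).
\end{equation}

\subsection{Discretization and the saddle point problem}

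Let $\Omega_h$ be a shape-regular conforming simplicial mesh on $\Omega$ such that each $\ol{\D^s}$ is a union of elements. It need not be quasi-uniform. Let $V_h\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions, and $V_h^s=V_h|_{\D^s}$. A bar denotes the vector of nodal values. For $u,v\in V_h$ and for $p=(p_s)$, $q=(q_s)$ in $\prod_sV_h^s$, define
\begin{gather*}
(\bA\ol u,\ol v)=\int_\Omega\nabla u\cdot\nabla v\,dx,\qquad
(\bB\ol u,\ol q)=\int_{\D}\nabla u\cdot\nabla q\,dx,\\
(\BD\ol p,\ol q)=\int_{\D}\nabla p\cdot\nabla q\,dx,\qquad
(\bQ\ol p,\ol q)=\sum_{s=1}^m|\D^s|\,\langle p_s\rangle_{\D^s}\langle q_s\rangle_{\D^s}.
\end{gather*}
Let $\boldsymbol\Sigma_\varepsilon$ be the diagonal matrix that multiplies $p_s$ by $\varepsilon_s$. With the new unknowns $p_s=(u-\langle u\rangle_{\D^s})/\varepsilon_s$, the Galerkin equations for \eqref{E:pde} become the system of \cite{gkk},
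\begin{equation}\label{E:sys}
\Aeps\begin{bmatrix}\ol u\\ \ol p\end{bmatrix}=\begin{bmatrix}\ol{\mathrm f}\\ \ol 0\end{bmatrix},\qquad
\Aeps=\begin{bmatrix}\bA&\bB^T\\ \bB&-\bC\end{bmatrix},\qquad \bC=\boldsymbol\Sigma_\varepsilon\BD+\bQ,
\end{equation}
where $\ol{\mathrm f}$ is the load vector. The matrices $\bA$, $\bC$ and $\Se=\bC+\bB\bA^{-1}\bB^T$ are symmetric and positive definite (SPD). We put $\varepsilon_{\min}=\min_s\varepsilon_s$.

\section{Preconditioned Iterative Methods}\label{S:methods}

\subsection{The block-diagonal preconditioner}

Let $\HA$ be an SPD matrix with
\begin{equation}\label{E:HA}
\beta_1\bA\le\HA^{-1}\le\beta_2\bA,\qquad \beta_1,\beta_2>0.
\end{equation}
The preconditioner of \cite{gkk} is
\begin{equation}\label{E:H}
\bH=\diag(\HA,\HS),\qquad\HS=(\BD+\bQ)^{-1}.
\end{equation}
The product $\HS\bQ$ replaces each $p_s$ by its mean, and $\HS\BD$ subtracts the mean. Hence multiplication by $\bH\Aeps$ needs no solve with $\BD+\bQ$.

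Let $\lambda_-$ and $\lambda_+$ be the extreme eigenvalues of $\HS\Se$. By the Chebyshev estimates in \cite[Section~3]{gkk}, the preconditioned Uzawa method reduces the error by a fixed factor in $O(\sqrt{\lambda_+/\lambda_-})$ steps. The preconditioned Lanczos method for \eqref{E:sys} and the preconditioned conjugate gradient method for the matrix $\Aeps\bH\Aeps$ do so in $O(b/a)$ steps.

From now on, $c$ and $C$ are positive constants that depend only on $\Omega$, the list of reference domains, $L_0$, the shape regularity of the mesh, $\beta_1$ and $\beta_2$. Constants $c_\eta$ and $C_\eta$ may also depend on $\eta$.

\subsection{The preconditioner with a network term}\label{S:net}

Put $\D^0=\R^\nu\setminus\ol\Omega$ and $\varrho_0=\dist(\cdot,\D^0)$. The local length scale of the configuration is
\[
\rho(x)=\min\Big\{\min_{0\le s<t\le m}\max\{\varrho_s(x),\varrho_t(x)\},\ \min_{1\le s\le m}\max\{\varrho_s(x),d_s\}\Big\}.
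\]
This function is $1$-Lipschitz and has a positive lower bound. Choose a maximal family of points $x_i\in\ol\Omega$ such that the balls $B(x_i,r_i/5)$, $r_i=\rho(x_i)/20$, are disjoint, and let $B_i=B(x_i,r_i)$. All balls are open. By maximality, the balls $\frac12B_i$ cover $\ol\Omega$. Since $17r_i\le\rho\le23r_i$ in $3B_i$, each ball $3B_i$ meets at most $C$ balls $3B_j$, all of comparable radius. Normalizing the functions $(1-|x-x_i|/r_i)_+$ by their sum gives a partition of unity $\phi_i$ on $\ol\Omega$, with $\phi_i=0$ outside $B_i$ and $|\nabla\phi_i|\le C/r_i$.

Let $\mathcal V_s=\{i:B_i\cap\D^s\ne\emptyset\}$ for $s\in\{0,\ldots,m\}$. By the definition of $\rho$, these sets are disjoint, and $r_i\le d_s$ if $i\in\mathcal V_s$, $s\ge1$. Put $\omega_i=2B_i\cap\D^s$ if $i\in\mathcal V_s$, and $\omega_i=2B_i$ if $i$ is in none of these sets. Then $|\omega_i|\ge cr_i^\nu$, by (P1) and because $\Omega$ is Lipschitz.

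The network has nodes $i$, and two nodes are joined if their balls meet. Its energy is
\[
e(y)=\sum_{i<j,\ B_i\cap B_j\ne\emptyset}(r_i+r_j)^{\nu-2}(y_i-y_j)^2,
\]
and $e_s(y)$ is the part of this sum with $i,j\in\mathcal V_s$. Let $(\Pi p)_i=\langle p_s\rangle_{\omega_i}$ for $i\in\mathcal V_s$, $s\ge1$. Define a symmetric positive semidefinite matrix $\bR$ by
\begin{equation}\label{E:R}
(\bR\ol p,\ol p)=\min\Big\{e(y)+\sum_{s=1}^m\frac1{\varepsilon_s}e_s(y-\Pi p)\ :\ y=0\mbox{ on }\mathcal V_0\Big\},
\end{equation}
and set
\begin{equation}\label{E:Hhat}
\widehat{\bH}=\diag(\HA,\HSn),\qquad\HSn=\HS+\HS\bR\HS .
\end{equation}

\begin{remark}\label{R:cost}
Compared with $\bH\Aeps$, a multiplication by $\widehat{\bH}\Aeps$ requires one solution of the network problem \eqref{E:R} and one constant-coefficient Neumann solve in each inclusion. The network does not depend on the mesh and has at most $C\int_\Omega\rho^{-\nu}dx$ nodes. This is at most $C$ times the number of elements of any admissible mesh.

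To see the last claim, let $x$ lie in an element of diameter $h$. The hat function of one of its vertices $z$ is at least $1/(\nu+1)$ at $x$, hence positive in $\ol\Omega\cap B(x,ch)$. Any of the disjoint sets $\Gamma,\ol{\D^1},\ldots,\ol{\D^m}$ that meets this ball therefore contains $z$. So at most one of them meets it, and if this is $\ol{\D^s}$, then $d_s\ge ch$. Thus $\rho(x)\ge ch$.
\end{remark}

\section{Eigenvalue estimates}\label{S:eig}

\subsection{Reduction to an extension problem}

For $v\in H_0^1(\Omega)$ and $p\in\prod_sV_h^s$, let
\begin{gather*}
\mathcal E(v,p)=\norm{\nabla v}^2+\sum_{s=1}^m\frac1{\varepsilon_s}\norm{\nabla(v-p_s)}^2_{\D^s},\\
E(p)=\min_{v\in H_0^1(\Omega)}\mathcal E(v,p),\qquad E_h(p)=\min_{v\in V_h}\mathcal E(v,p).
\end{gather*}
We first show that
\begin{equation}\label{E:ident}
(\HS^{-1}\Se^{-1}\HS^{-1}\ol p,\ol p)=E_h(p)+(\bQ\ol p,\ol p).
\end{equation}
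Let $v\in V_h$ be the minimizer. Let $q_s$ be $(p_s-v)/\varepsilon_s$ plus the constant that makes its mean equal to that of $p_s$. The Euler--Lagrange equation is $\bA\ol v=\bB^T\ol q$, so
\[
\Se\ol q=(\BD\ol p-\bB\ol v)+\bQ\ol p+\bB\ol v=\HS^{-1}\ol p .
\]
The left side of \eqref{E:ident} is thus $(\BD\ol q,\ol p)+(\bQ\ol p,\ol p)$. Finally,
\[
(\BD\ol q,\ol p)=\int_\D\nabla q\cdot\nabla(p-v)\,dx+(\bB^T\ol q,\ol v)=\mathcal E(v,p).
\]

By \eqref{E:ident}, the numbers $1/\lambda_+$ and $1/\lambda_-$ are the extreme values of the quotient
\[
\frac{E_h(p)+(\bQ\ol p,\ol p)}{\norm{\nabla p}_\D^2+(\bQ\ol p,\ol p)} .
\]
The triangle inequality with $\varepsilon_s\le1$, and the choice $v=0$, give
\begin{equation}\label{E:triv}
\tfrac12\norm{\nabla p}_\D^2\le E(p)\le E_h(p)\le\varepsilon_{\min}^{-1}\norm{\nabla p}_\D^2,
\qquad\mbox{hence}\qquad\varepsilon_{\min}\le\lambda_-\le\lambda_+\le2 .
\end{equation}

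Next we remove the mesh from the problem. The Scott--Zhang projection $I_h$ \cite{sz} defines the value at each vertex as a weighted integral over one chosen $(\nu-1)$-dimensional face containing it. This value is exact for functions that are linear on the face. On shape-regular meshes, $\norm{\nabla I_hv}_\Omega\le C\norm{\nabla v}_\Omega$ for all $v\in H^1(\Omega)$. We choose the face in $\Gamma$ for vertices in $\Gamma$, and in $\ol{\D^s}$ for vertices in $\ol{\D^s}$. Then $I_h$ maps $H^1_0(\Omega)$ into $V_h$. Moreover, $(I_hv)|_{\D^s}$ depends only on $v|_{\D^s}$, and equals it when $v|_{\D^s}\in V_h^s$.

Let $v\in H_0^1(\Omega)$ and let $W$ be a $1$-extension of $v|_{\D^s}-p_s$. In $\D^s$ the functions $I_hv-p_s$ and $I_hW$ differ by a constant, so
\[
\norm{\nabla(I_hv-p_s)}_{\D^s}\le C\norm{\nabla W}\le C\norm{\nabla(v-p_s)}_{\D^s}.
\]
Hence $\mathcal E(I_hv,p)\le C\mathcal E(v,p)$ and
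\begin{equation}\label{E:EEh}
E(p)\le E_h(p)\le CE(p).
\end{equation}
In particular, $\lambda_-\ge c/K$ as soon as $K\ge1$ and for every $p$ there is $v\in H_0^1(\Omega)$ with
\begin{equation}\label{E:ext}
\nabla v=\nabla p\ \mbox{ in }\D,\qquad\norm{\nabla v}^2\le K\norm{\nabla p}^2_\D .
\end{equation}

\subsection{Estimates for the matrix $\HS\Se$: bounded depth}

Let the depth be at most $J$. The \emph{level} of $\D^s$ is the largest number of members in a chain ending at $\D^s$. A satellite of $\D^s$ has a higher level than $\D^s$. Therefore the sets $U_s$ of the inclusions of level $j$ are pairwise disjoint, by \eqref{E:U}, and they meet no inclusion of a lower level.

Put $v_0=0$. For $j=1,\ldots,J$, let $v_j$ be $v_{j-1}$ plus the sum of $(\eta/2)$-extensions of $p_s-v_{j-1}|_{\D^s}$ over the inclusions of level $j$. Then $v_j\in H^1_0(\Omega)$, and $\nabla v_j=\nabla p$ in all inclusions of level at most $j$. By (P2) and disjointness,
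\[
\norm{\nabla v_j}+\norm{\nabla p}_\D\le(1+C\eta^{-1/2})\big(\norm{\nabla v_{j-1}}+\norm{\nabla p}_\D\big).
\]
So $v_J$ satisfies \eqref{E:ext} with $K=(C/\eta)^J$. Together with \eqref{E:triv}, this gives
\begin{equation}\label{E:low1}
\lambda_-\ge c\big(\varepsilon_{\min}+(c\eta)^J\big).
\end{equation}

\subsection{Estimates for the matrix $\HS\Se$: arbitrary depth}

We now assume that, for some $M\ge1$,
\begin{equation}\label{E:vol}
\vol_k(s)\le M(c_0\eta^2)^k|\D^s|\qquad\mbox{for all }s\in\{1,\ldots,m\},\ k\ge0,
\end{equation}
with the constant $c_0$ chosen in Step~4. The preceding argument cannot exploit \eqref{E:vol}, because the energy of an extension may concentrate on satellites of arbitrarily small volume. We therefore smooth the extensions away from their inclusions and estimate all later corrections in the Lipschitz norm.

Smoothing with a variable radius is a classical device, and the duality argument in Step~2 is of the kind used by Bojarski \cite{boj}. Below, $\mathcal M$ is the Hardy--Littlewood maximal operator, which is bounded in $L^2(\R^\nu)$ \cite[Ch.~I]{stein}.

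\medskip\noindent\emph{Step 1: smoothed extensions.}
Let $W_s$ be an $(\eta/4)$-extension of $p_s$, and let
\[
w_s(x)=\frac1{|B(0,1)|}\int_{B(0,1)}W_s\big(x+\tfrac12\varrho_s(x)\zeta\big)\,d\zeta .
\]
For $|\zeta|<1$, the map $x\mapsto x+\frac12\varrho_s(x)\zeta$ is a bijection of $\R^\nu$ that multiplies distances by factors in $[\frac12,\frac32]$. It fixes $\D^s$ and decreases $\varrho_s$ by at most a half. Hence $w_s\in H^1_0(\Omega)$, $w_s=0$ outside $U_s$, and $\nabla w_s=\nabla p_s$ in $\D^s$. By the chain rule,
\begin{equation}\label{E:smooth}
|\nabla w_s(x)|\le\tfrac32\langle|\nabla W_s|\rangle_{B(x,\varrho_s(x)/2)}\qquad\mbox{for a.e. }x\notin\D^s .
\end{equation}
Define
\[
g_s(x)=\langle|\nabla W_s|\rangle_{B(x,4\varrho_s(x)/\eta)}\quad\mbox{if }0<\varrho_s(x)<2d_s,
\]
and $g_s(x)=0$ otherwise. Then $|\nabla w_s|\le C_\eta g_s$ a.e.\ outside $\D^s$. We claim that also
\begin{equation}\label{E:harn}
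\norm{\nabla w_s}_{L^\infty(U_t)}\le C_\eta\,g_s(x')\qquad\mbox{for all }s<t,\ x'\in\D^t .
\end{equation}
If $U_s\cap U_t=\emptyset$, the left side vanishes. Otherwise $\D^t$ is a satellite of $\D^s$, so $\eta d_t\le\varrho_s(x')<2d_s$. For $x\in U_t$ we have $|x-x'|\le2d_t$ and $\varrho_s(x)\ge\eta d_t/2$. It follows that
\[
|x-x'|\le\frac2\eta\varrho_s(x'),\qquad \frac\eta5\varrho_s(x')\le\varrho_s(x)\le\frac3\eta\varrho_s(x').
\]
Thus the ball in \eqref{E:smooth} lies in $B(x',4\varrho_s(x')/\eta)$ and fills at least a fraction $c_\eta$ of it. This proves \eqref{E:harn}.

\medskip\noindent\emph{Step 2: summation of the extensions.}
The supports of the $g_s$ may overlap arbitrarily many times. Nevertheless, $g=\sum_sg_s$ satisfies
\begin{equation}\label{E:orth}
\norm{g}\le C_\eta\norm{\nabla p}_\D .
\end{equation}
To prove this, take $0\le F\in L^2(\R^\nu)$ and put $\Psi_s=\mathcal M|\nabla W_s|$. If $0<\varrho_s(x)<2d_s$ and $y\in B(x,\varrho_s(x)/2)$, then
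\[
\tfrac12\varrho_s(x)<\varrho_s(y)<\tfrac32\varrho_s(x),\qquad|x-y|<\varrho_s(y),\qquad|\pi_s(y)-x|\le C\varrho_s(x).
\]
The last inequality gives $g_s(x)\le C_\eta\Psi_s(\pi_s(y))$. We average this over $y\in B(x,\varrho_s(x)/2)$, multiply by $F(x)$, integrate, and change the order of integration:
\begin{align*}
\int g_sF\,dx&\le C_\eta\int_{0<\varrho_s<3d_s}\Psi_s(\pi_s(y))\,\langle F\rangle_{B(y,\varrho_s(y))}\,dy\\
&\le C_\eta\int_{0<\varrho_s<3d_s}\Psi_s(\pi_s(y))\,(\mathcal MF)(\pi_s(y))\,dy
\ \le\ C_\eta\int_{\D^s}\Psi_s\,\mathcal MF\,dx .
\end{align*}
The last two inequalities use the two parts of (P3). Since the inclusions are disjoint,
\[
\int gF\,dx\le C_\eta\Big(\sum_s\norm{\Psi_s}^2\Big)^{1/2}\norm{\mathcal MF}\le C_\eta\norm{\nabla p}_\D\norm{F},
\]
which is \eqref{E:orth}.

Put $G_t=\sum_{s<t}\norm{\nabla w_s}_{L^\infty(U_t)}$. By \eqref{E:harn}, $G_t\le C_\eta g$ in $\D^t$. So Step~1 and \eqref{E:orth} yield
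\begin{equation}\label{E:G}
\Big\|\nabla\sum_sw_s\Big\|^2+\sum_tG_t^2|\D^t|\le C_\eta\norm{\nabla p}^2_\D .
\end{equation}

\medskip\noindent\emph{Step 3: corrections.}
The function $w_s$ is in general not constant in the satellites of $\D^s$. We correct this, going from the largest inclusion to the smallest. Let $\chi_t=(1-2\varrho_t/(\eta d_t))_+$ and fix a point $\xi_t\in\D^t$. Starting from $z_0=0$, define for $t=1,\ldots,m$
\[
u_t=z_{t-1}+\sum_{s<t}w_s,\qquad z_t=z_{t-1}-\chi_t\,\big(u_t-u_t(\xi_t)\big),\qquad Z_t=\norm{\nabla z_t}_{L^\infty(U_t)} .
\]
We check by induction that these are well defined, with $z_t\in H_0^1(\Omega)$ and $Z_t<\infty$.

The difference $z_s-z_{s-1}$ vanishes outside $U_s$. Hence, for a.e.\ $x$, we have $\nabla z_{t-1}(x)=\nabla z_s(x)$, where $s$ is the largest index below $t$ with $x\in U_s$; the gradient is zero if there is no such index. By \eqref{E:U},
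\[
\norm{\nabla z_{t-1}}_{L^\infty(U_t)}\le Z_t^*:=\max\{Z_s:t\in\mathcal S_1(s)\},\qquad\norm{\nabla u_t}_{L^\infty(U_t)}\le G_t+Z_t^*,
\]
where the maximum of the empty set is zero. In particular, $u_t$ is locally Lipschitz in $U_t$. By (P1), each point of $U_t$ is joined to $\xi_t$ in $U_t$ by a path of length at most $Cd_t$. So $|u_t-u_t(\xi_t)|\le Cd_t(G_t+Z_t^*)$ in $U_t$. As $|\nabla\chi_t|\le2/(\eta d_t)$, we obtain
\begin{equation}\label{E:rec}
Z_t\le\frac L\eta\max\{G_t,Z_t^*\},
\end{equation}
where $L$ depends only on the constant for paths in (P1).

Let $v=z_m+\sum_sw_s\in H^1_0(\Omega)$. In $\D^t$ we have $\chi_t=1$, and so $z_t+\sum_{s\le t}w_s=w_t+u_t(\xi_t)$ there. For $t'>t$, both $w_{t'}$ and $z_{t'}-z_{t'-1}$ vanish in $\D^t$, by \eqref{E:U}. Therefore $\nabla v=\nabla p$ in $\D$.

\medskip\noindent\emph{Step 4: the energy of the corrections.}
Because \eqref{E:rec} contains a maximum rather than a sum, its iteration follows a single chain. For every $t$ it produces $k\ge0$ and $s$ such that $t\in\mathcal S_k(s)$ and $Z_t\le(L/\eta)^{k+1}G_s$. As in Step~3, for a.e.\ $x$ either $\nabla z_m(x)=0$, or $|\nabla z_m(x)|\le Z_t$ for some $t$ with $x\in U_t$. Consequently,
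\[
\norm{\nabla z_m}^2\le\sum_tZ_t^2|U_t|\le C\sum_{k\ge0}\Big(\frac L\eta\Big)^{2k+2}\sum_sG_s^2\vol_k(s).
\]
Choose $c_0=1/(2L^2)$. By \eqref{E:vol}, the right side is at most $C_\eta M\sum_k2^{-k}\sum_sG_s^2|\D^s|$. In view of \eqref{E:G}, the function $v$ satisfies \eqref{E:ext} with $K=C_\eta M$. Hence
\begin{equation}\label{E:low2}
\lambda_-\ge c_\eta/M .
\end{equation}

\subsection{Estimates for the matrix $\HSn\Se$}

In this subsection $\eta$ plays no role. For $W\in H^1(\R^\nu)$, let $[W]$ be the network vector with entries $[W]_i=\langle W\rangle_{\omega_i}$. Since $|\omega_i|\ge cr_i^\nu$, the Poincar\'e inequality gives $\norm{W-[W]_i}_{3B_i}\le Cr_i\norm{\nabla W}_{3B_i}$. If $B_i$ meets $B_j$, then $3B_i\cap3B_j$ contains a ball of radius $\min\{r_i,r_j\}$, so
\[
(r_i+r_j)^{\nu-2}([W]_i-[W]_j)^2\le C\norm{\nabla W}^2_{3B_i\cup3B_j}.
\]
Summing and using the bounded overlap, we find
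\begin{equation}\label{E:sample}
e([W])+\sum_ir_i^{-2}\norm{W-[W]_i}^2_{B_i}\le C\norm{\nabla W}^2 .
\end{equation}

Let $v\in H^1_0(\Omega)$. The vector $y=[v]$ vanishes on $\mathcal V_0$. On $\mathcal V_s$, the vector $y-\Pi p$ differs by a constant from $[W]$, where $W$ is a $1$-extension of $v|_{\D^s}-p_s$. So \eqref{E:sample} and (P2) give $(\bR\ol p,\ol p)\le C\mathcal E(v,p)$.

Conversely, let $y$ be the minimizer in \eqref{E:R}, let $W_s$ be a $1$-extension of $p_s$, and put
\[
v=\sum_iy_i\phi_i+\sum_{s=1}^m\sum_{i\in\mathcal V_s}\phi_i\,(W_s-[W_s]_i).
\]
The functions $\phi_i$ with $i\notin\mathcal V_0$ vanish on $\Gamma$, so $v\in H_0^1(\Omega)$. In $\Omega\cap B_j$ the gradient of the first sum is $\sum_i(y_i-y_j)\nabla\phi_i$. Its Dirichlet integral is therefore at most $Ce(y)$. By the bounded overlap and \eqref{E:sample}, that of the second sum is at most $C\sum_s\norm{\nabla W_s}^2\le C\norm{\nabla p}_\D^2$. Only the balls with $i\in\mathcal V_s$ meet $\D^s$, so
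\[
v-p_s=\sum_{i\in\mathcal V_s}(y-\Pi p)_i\,\phi_i\quad\mbox{in }\D^s,
\]
and in the same way $\norm{\nabla(v-p_s)}^2_{\D^s}\le Ce_s(y-\Pi p)$.

Combining the two directions with \eqref{E:triv} and \eqref{E:EEh}, we get
\[
cE_h(p)\le((\BD+\bR)\ol p,\ol p)\le CE_h(p).
\]
Since $\HSn=\HS(\BD+\bR+\bQ)\HS$, identity \eqref{E:ident} turns this into
\begin{equation}\label{E:net}
c\,\Se^{-1}\le\HSn\le C\,\Se^{-1}.
\end{equation}

\subsection{Estimates for the matrices $\bH\Aeps$ and $\widehat{\bH}\Aeps$}

The passage to the full matrix is standard, cf.\ \cite{rw,sw}. We include it because we need bounds on $a$ from both sides:
\begin{equation}\label{E:ab}
\frac{\lambda_-}{1+\beta_2\lambda_+}\le a\le\lambda_-,\qquad b\le\frac1{\beta_1}+\lambda_+ .
\end{equation}
The matrix $\bH\Aeps$ is similar to
\[
\bH^{1/2}\Aeps\bH^{1/2}=\begin{bmatrix}\mathsf A&\mathsf B^T\\ \mathsf B&-\mathsf C\end{bmatrix}.
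\]
Here $\mathsf C>0$, the spectrum of $\mathsf A$ lies in $[1/\beta_2,1/\beta_1]$, and $\mathsf S=\mathsf C+\mathsf B\mathsf A^{-1}\mathsf B^T$ has extreme eigenvalues $\lambda_\pm$. The second diagonal block of the inverse matrix is $-\mathsf S^{-1}$, whence $1/a\ge1/\lambda_-$.

Let $(\mathsf u,\mathsf p)$ be an eigenvector with eigenvalue $\mu$. If $\mu<0$, then $\mathsf p\ne0$, and elimination of $\mathsf u$ gives
\[
|\mu|\,|\mathsf p|^2=(\mathsf C\mathsf p,\mathsf p)+\big((\mathsf A+|\mu|)^{-1}\mathsf B^T\mathsf p,\mathsf B^T\mathsf p\big).
\]
Since $(1+\beta_2|\mu|)^{-1}\mathsf A^{-1}\le(\mathsf A+|\mu|)^{-1}\le\mathsf A^{-1}$, we get $|\mu|\le\lambda_+$ and then $|\mu|\ge\lambda_-/(1+\beta_2\lambda_+)$. If $\mu>0$, then $\mathsf u\ne0$, and elimination of $\mathsf p$ gives
\[
\mu|\mathsf u|^2=(\mathsf A\mathsf u,\mathsf u)+\big((\mathsf C+\mu)^{-1}\mathsf B\mathsf u,\mathsf B\mathsf u\big).
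\]
Since $\mathsf B\mathsf B^T\le\mathsf S/\beta_1$, we get $1/\beta_2\le\mu\le(1+\lambda_+/\mu)/\beta_1$, and so $\mu\le1/\beta_1+\lambda_+$. This proves \eqref{E:ab}. The argument used only that $\HS$ is SPD, so it also applies to $\widehat{\bH}$, with the extreme eigenvalues of $\HSn\Se$ in place of $\lambda_\pm$.

Inserting \eqref{E:triv}, \eqref{E:low1} and \eqref{E:low2} into \eqref{E:ab}, we arrive at the main result.

\begin{theorem}\label{T:main}
Let $\nu\in\{2,3\}$ and $0<\varepsilon_s\le1$. Let the inclusions be uniformly Lipschitz and satisfy \eqref{E:eta}, let the mesh be shape-regular and conform to them, and let \eqref{E:HA} hold. Then the eigenvalues of $(\bH\Aeps)^2$ lie in $[a^2,b^2]$, where $b\le2+1/\beta_1$ and $a$ obeys the following estimates.
\begin{itemize}
\item[(i)] If the depth of the configuration is at most $J$, then $a\ge c\big(\varepsilon_{\min}+(c\eta)^J\big)$.
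\item[(ii)] If the volume condition \eqref{E:vol} holds, then $a\ge c_\eta/M$, for any depth.
\end{itemize}
The constant $c_0>0$ in \eqref{E:vol} depends only on the reference domains and $L_0$. The constants $c$ and $c_\eta$ are independent of the mesh size and grading, of $\varepsilon_s$, $J$ and $M$, and of the number, sizes and positions of the inclusions. The constant $c$ is also independent of $\eta$.
\end{theorem}

\begin{remark}
For uniformly Lipschitz inclusions, Theorem~1 of \cite{gkk} corresponds to the case $J=1$ of (i), with $\eta$ fixed and a quasi-uniform mesh. Since $\vol_{k+1}(s)\le\sum_{t\in\mathcal S_k(s)}\vol_1(t)$, condition \eqref{E:vol} holds with $M=1$ whenever $\vol_1(s)\le c_0\eta^2|\D^s|$ for all $s$.
\end{remark}

In the same way, \eqref{E:net} and \eqref{E:ab} give the result for the preconditioner \eqref{E:Hhat}.

\begin{theorem}\label{T:net}
Let $\nu\in\{2,3\}$ and $0<\varepsilon_s\le1$. Let the inclusions be uniformly Lipschitz, with disjoint closures in $\Omega$, let the mesh be shape-regular and conform to them, and let \eqref{E:HA} hold. Then the eigenvalues of $\HSn\Se$ and of $(\widehat{\bH}\Aeps)^2$ lie in a segment $[c,C]$ with $c>0$. This segment is independent of the mesh size and grading, of $\varepsilon_s$, of the number and sizes of the inclusions, and of their distances from each other and from $\Gamma$.
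\end{theorem}

\section{Model configurations}\label{S:ex}

We test Theorem~\ref{T:main} on a family of configurations for which $a$ can be bounded from above by hand. Let $\Omega=(0,1)^\nu$ and $\varepsilon_s=\varepsilon$ for all $s$. Fix integers $\ell\ge8$, $J\ge1$ and $1\le n\le(\ell-2)^{\nu-1}$.

The only \emph{cell} of generation $1$ is $\Omega$. A cell of generation $j\le J$ and side $H$ is divided into $\ell^\nu$ equal cubes, and the concentric cube of side $(1-2/\ell)H$ is made an inclusion. Among the rows of small cubes parallel to the $x_1$-axis, $(\ell-2)^{\nu-1}$ pass through this inclusion. We select $n$ of them, using the same pattern in every cell. The two end cubes of each selected row are cells of generation $j+1$. Cells of generation $J+1$ stay empty. The uniform grid of step $\ell^{-J}$, cut into simplices, is an admissible mesh, but the estimates below hold on any admissible mesh.

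Put $\eta=1/(\ell\sqrt\nu)$. The distance from an inclusion $\D^s$ to the boundary of its cell is $H/\ell\ge\eta d_s$. Every other inclusion that meets this open cell lies in it and belongs to a later generation. Hence \eqref{E:eta} holds and the depth is at most $J$. Moreover, the inclusions counted in $\vol_k(s)$ lie in $(2n)^k$ cells of side $\ell^{-k}H$. Since $H^\nu\le(4/3)^3|\D^s|$, we have
\begin{equation}\label{E:exvol}
\vol_k(s)\le3\,(2n\ell^{-\nu})^k|\D^s| .
\end{equation}

Let $X$ be the projection along the $x_1$-axis of the union of the cells of generation $J+1$, and let $T=(0,1)\times X$. Then $|T|=(n\ell^{1-\nu})^J$. Almost every segment in $T$ parallel to the $x_1$-axis crosses $2^J$ empty cells of side $\ell^{-J}$, and the rest of it lies in $\ol\D$. So
\[
|T\setminus\D|=(2/\ell)^J|T|,\qquad|T\cap\D^1|=(1-2/\ell)|T| .
\]
Take $p_1=x_1-\frac12$ and $p_s=0$ for $s>1$. Then $\bQ\ol p=0$ and $\norm{\nabla p}_\D^2\le(1-2/\ell)^2$. Every $v\in H_0^1(\Omega)$ satisfies $\int_T\partial_1v\,dx=0$, and therefore
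\[
(1-2/\ell)|T|=\int_{T\cap\D}\partial_1(p-v)\,dx-\int_{T\setminus\D}\partial_1v\,dx
\le\big(\varepsilon|T|+|T\setminus\D|\big)^{1/2}\mathcal E(v,p)^{1/2}.
\]
By \eqref{E:ident} and \eqref{E:ab}, it follows that
\begin{equation}\label{E:exa}
a\le\lambda_-\le\frac{\norm{\nabla p}_\D^2}{E_h(p)}\le\Big(\frac{\ell^{\nu-1}}n\Big)^J\Big(\varepsilon+\Big(\frac2\ell\Big)^J\Big).
\end{equation}

We use two values of $n$. For $n=(\ell-2)^{\nu-1}$ we have $\ell^{\nu-1}/n\le16/9<2$, and $2/\ell\le4\eta$. The value $n=4\ell^{\nu-2}$ is admissible because $\ell\ge8$. For it, $\ell^{\nu-1}/n=\ell/4$ and $2n\ell^{-\nu}=8\nu\eta^2\le24\eta^2$. Substitution into \eqref{E:exvol} and \eqref{E:exa} proves the following.

\begin{theorem}\label{T:sharp}
Let $\nu\in\{2,3\}$, $J\ge1$, and $\eta=1/(\ell\sqrt\nu)$ with an integer $\ell\ge8$. There are two configurations of cubic inclusions in the unit cube, both satisfying \eqref{E:eta}, for which the following holds with $\varepsilon_s\equiv\varepsilon$, on every conforming mesh and for every SPD matrix $\HA$.
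\begin{itemize}
\item[(i)] The first has depth at most $J$, and $a\le2^J\big(\varepsilon+(4\eta)^J\big)$ for all $\varepsilon\in(0,1]$.
\item[(ii)] The second satisfies $\vol_k(s)\le3(24\eta^2)^k|\D^s|$ for all $s$ and $k$, and $a\le2^{1-J}$ for all $\varepsilon\le(2/\ell)^J$.
\end{itemize}
\end{theorem}

\section{Conclusions}\label{S:concl}

For uniformly Lipschitz inclusions, the preconditioner $\bH$ of \cite{gkk} needs neither a quasi-uniform mesh nor empty neighborhoods of the inclusions. For fixed $\eta$ in \eqref{E:eta}, it is robust when the depth is bounded. It is also robust for arbitrary depth when the volumes of the satellites decay with ratio $c_0\eta^2$. Neither statement involves any change in the algorithm or in its cost per iteration.

Theorem~\ref{T:sharp} shows that, for each fixed $J$, the order $\varepsilon+\eta^J$ in the first estimate is optimal, and that the ratio in the second can be improved by at most a constant factor. These are worst-case statements: we do not claim that \eqref{E:vol} is necessary for an individual configuration, and we have not determined the best $c_0$. For configurations outside the range of Theorem~\ref{T:main}, the preconditioner $\widehat{\bH}$ keeps the number of iterations bounded, with the additional solves described in Remark~\ref{R:cost}.

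\end{document}
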